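# Partially Observable Online Change Detection for Exponential Families with an Unknown Background: A Sharp log log n Sensor Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Yan, and Zhang (2024) obtain consistent inference for sparse changes in partially observed exponential-family streams when the number of samples $n$ and the number of sensors $m$ both diverge. This paper determines how many sensors are needed, without assuming that the latent background has a known law or is independent over time. For generic background bases, we construct an estimator whose error is of parametric order plus a term that is doubly exponentially small in $m$. Thus $O(\log\log n)$ sensors give the root-$n$ rate. A fixed number gives that rate for Gaussian data and nearly that rate for Poisson data. For binomial data with $N$ trials and $k$ background factors, there is a sharp threshold at $m=k\log\log n/\log(N+1)$: above it the error is $n^{-1/2+o(1)}$, and below it no sampling rule and estimator attain any polynomial rate. False alarm and delay bounds are also proved.

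**Keywords:** sequential change detection • partially observable data • exponential family • incidental parameters • sensor budget

## 1. Introduction

Many monitoring systems contain $p$ data streams, of which only $m$ can be read at a time. A detection scheme must then decide both where to look and when to raise an alarm. The task is harder when all streams share a fluctuating background, because the few available readings must also separate that background from the change.

Guo et al. (2024) model this situation by writing the natural parameter at time $t$ as $\mathbf B_b\boldsymbol\theta_t+\mathbf B_a\boldsymbol\theta_a$. The background coefficients $\boldsymbol\theta_t\in\mathbb R^k$ are independent draws from a known Gaussian law, and $\boldsymbol\theta_a$ jumps from $\mathbf 0$ to $\boldsymbol\xi$. Their Theorem 1 states that, without a change, the estimate of $\boldsymbol\theta_a$ vanishes and the sensor scores tend to zero at rate $n^{-1/2}$. Their Theorem 2 states that, after a change, the estimate tends to $\boldsymbol\xi$ and the expected scores favor the most affected variables. Both theorems let $n\to\infty$, the forgetting parameter $\lambda\to0$, and $m\to\infty$. The last limit allows each $\boldsymbol\theta_t$ to be recovered from a single round. It also removes the scarcity of sensors that motivates the problem, and no rate in $m$ is stated.

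We replace the three limits by finite-sample bounds and identify the optimal dependence on $m$. Our method cancels the background without estimating it. Its conditional law may therefore be unknown and may vary with the past. The main results are as follows.

1. The error caused by the background is at most $C\exp(-e^{cm})$, so $O(\log\log n)$ sensors give the root-$n$ rate.
2. The limit $m\to\infty$ is unnecessary for Gaussian and Poisson data. Respectively $k+1$ and $2k+2$ sensors give consistency.
3. For binomial data with an unknown background, the limit is necessary. The smallest detectable change has size $\exp\{-(N+1)^{(1+o(1))m/k}\}$, for fixed sparsity and $\log\log p=o(m)$.

The upper bounds concern a new estimator, not the variational algorithm of Guo et al. They assume generic background bases and a bounded, sparse change. Section 3.1 and Remark 1 explain why genericity and an identifying condition are needed.

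Section 2 discusses earlier work, and Section 3 sets out the model and the cancellation device. Section 4 presents the procedure and its theoretical properties. Section 5 concludes, and the appendices contain the proofs.

## 2. Literature Review

### 2.1. Change Detection Under a Sensing Budget

Liu et al. (2015) allocate sensors by ranking local CUSUM statistics, and Zhang and Mei (2023) use a form of Thompson sampling. Veeravalli et al. (2024) attain the first-order optimal delay for finitely many post-change parameters. Doss and Zhu (2026) bound the delay of Thompson sampling for independent streams with known laws. Liu et al. (2026) prove first-order optimality for Gaussian functional data whose latent coefficients have a known covariance. All these methods take the in-control law as known, so they do not address the sensor cost of an unknown background.

### 2.2. Incidental Parameters

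Each round brings a new nuisance parameter and only $m$ observations, as in Neyman and Scott (1948). Plugging in an estimate of that parameter typically leaves a bias of order $1/m$ (Hahn and Newey 2004). Bonhomme et al. (2024) construct corrections of any fixed order.

Exact elimination is sometimes possible by conditioning (Andersen 1970) or functional differencing (Bonhomme 2012). In static logit models, it relies on integer relations among the loadings (Dano et al. 2025), which generic loadings do not satisfy.

The closest idea to ours is the approximate functional differencing of Dhaene and Weidner (2023), which uses moment conditions that hold up to a small error. For average effects, Chernozhukov et al. (2013) obtain identified sets that shrink exponentially in the panel length. We know of no earlier doubly exponential rate or corresponding sharp threshold.

### 2.3. Irregular Sampling and Random Subset Sums

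Subset sums of random numbers are exponentially dense (Lueker 1998, Borgs et al. 2001). We prove the multivariate versions that we need, using the smoothing method of Stone (1965) for one of them. Our passage from a dense set to quadrature weights adapts the balayage duality of Beurling (1989) to real exponentials. The lower bound perturbs a mixing law while preserving finitely many moments, a device familiar from Chamberlain (2010).

## 3. General Framework

We write $|\cdot|$ for the Euclidean norm and $\beta_i'$ for the $i$th row of $\mathbf B_b\in\mathbb R^{p\times k}$. Positive constants $c,C$ may change between occurrences. They may depend on $k$, the family, and the quantities $\sigma$, $\Delta$, $\boldsymbol\theta_0$, $\varepsilon$ and the perturbation law introduced below.

### 3.1. Composite Decomposition with an Unknown Background

At time $t$, the variables in a set $Z(t)$ of size $m$ are observed. Let $\mathcal F_{t-1}$ contain the past and the choice of $Z(t)$. Given $\mathcal F_{t-1}$ and $\boldsymbol\theta_t$, the variables $X_{it}$ are independent with densities

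$$q(x)\exp\{\eta_{it}x-b(\eta_{it})\},\qquad \eta_{it}=\beta_i'\boldsymbol\theta_t+\delta_i\mathbb 1\{t>\tau\},\qquad \boldsymbol\delta=\mathbf B_a\boldsymbol\xi. \tag{1}$$

The dominating measure is Lebesgue measure or counting measure on $\mathbb Z$. We assume that $b$ is finite on $\mathbb R$ and that $q$ is bounded away from zero on $[0,2)$ (on $\{0,1\}$ for counts). This covers Poisson data, binomial data, and Gaussian data scaled to unit variance.

**Assumption 1** (Background). For some $\sigma\ge1$ and all $t$, $\mathbb E[e^{|\boldsymbol\theta_t|/\sigma}\mid\mathcal F_{t-1}]\le2$.

This includes the Gaussian background of Guo et al. With $R_0=\sigma\log4$, the event $|\boldsymbol\theta_t|\le R_0$ has conditional probability at least $1/2$.

**Assumption 2** (Generic Bases). We have $\beta_i=\bar\beta_i+\zeta_i$ and $|\beta_i|\le1$. The $\bar\beta_i$ are deterministic, and the $\zeta_i$ are i.i.d. with a bounded density. The rows are drawn once and are then known.

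Any suitably scaled basis qualifies after a small random perturbation.

Fix $J\ge2$ disjoint *reference blocks* $Y_1,\dots,Y_J$, each containing $r<m$ variables.

**Assumption 3** (Sparse Change). We have $\|\boldsymbol\delta\|_\infty\le\Delta$, and at most $J/2-1$ blocks contain a variable with $\delta_i\ne0$.

If at most $s$ variables change, $J=2s+2$ suffices. Some identifying condition is needed, because a shift in the column space of $\mathbf B_b$ can be absorbed into the background.

For a stopping time $T$, we use $ARL=\mathbb E[T\mid\tau=\infty]$ and $ADD=\mathbb E[T-\tau\mid T>\tau]$.

### 3.2. Background Cancellation by Reference Blocks

For an unaffected block $Y$, the statistic $S=\sum_{l\in Y}X_l\beta_l$ is sufficient for the background. Write $\mathbb E_u$ for expectation when the background equals $u$. The background multiplies $e^{\eta_i}$ by $e^{\beta_i'u}$, so we seek functions of $S$ that reproduce this factor.

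**Definition 1.** Let $R\ge R_0$ and $M\ge1$. A block is *$(R,M)$-regular* if there are functions $\psi_v:\mathbb R^k\to[-M,M]$, indexed by $|v|\le1$, such that for all $|u|\le R$,

$$\mathbb E_u\psi_0(S)\ge\mathbb 1\{|u|\le R_0\},\qquad \big|e^{-v'u}\mathbb E_u\psi_v(S)-\mathbb E_u\psi_0(S)\big|\le3e^{-R}\,\mathbb E_u\psi_0(S). \tag{2}$$

These constraints are linear in the functions and involve only known quantities, so the functions can be fixed before monitoring starts.

**Proposition 1.** *Under Assumption 2, the following hold for a block of size $r$.*

(a) *For every family in (1) and all large $r$, the block is $(e^{cr},C)$-regular with probability at least $1-e^{-cr}$.*

(b) *For binomial data with $N$ trials, each $\varepsilon\in(0,1)$, and all large $r$, it is $((N+1)^{(1-\varepsilon)r/k},e^{Cr})$-regular with probability at least $1-e^{-cr}$.*

(c) *For Poisson data and $r=2k+1$, it is almost surely $(R,e^{o(R)})$-regular as $R\to\infty$.*

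(d) *For Gaussian data and $r=k$, almost surely there is an $M$ such that it is $(R,M)$-regular for every $R$.*

## 4. Implementation Procedure

### 4.1. Online Estimation

Choose a period $L\ge J\lceil p/(m-r)\rceil$. For each pair $(i,j)$ with $i\notin Y_j$, fix one phase of the period at which $Y_j\cup\{i\}$ is observed. One round can serve $m-r$ pairs with the same $j$, so such a schedule exists. Rounds not used by the schedule are free.

Let $f_a(x)=\mathbb 1\{a\le x<a+1\}/q(x)$ for $a=0,1$. These functions are bounded. Under natural parameter $\eta$,

$$\mathbb Ef_1(X)=e^\eta\,\mathbb Ef_0(X). \tag{3}$$

At the times scheduled for $(i,j)$, use the statistic $S_{jt}$ and the functions $\psi_v$ of block $j$ to form

$$A^1_t=f_1(X_{it})\psi_0(S_{jt}),\qquad A^0_t=f_0(X_{it})\psi_{\beta_i}(S_{jt}).$$

At time $n$, let $\bar A^1$ and $\bar A^0$ be their averages with weights proportional to $(1-\lambda)^{n-t}$, where $0\le\lambda<1$. Define

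$$\hat\delta_{ij}\in\arg\min_{|a|\le\Delta}|\bar A^1-e^a\bar A^0|,\qquad \hat\delta_i=\operatorname{median}\{\hat\delta_{ij}:i\notin Y_j\}. \tag{4}$$

Before the first period is complete, set $\hat\delta_i=0$.

### 4.2. Test Statistic

Let $\underline\delta\in(0,\Delta]$ be the smallest change of interest, and let $\gamma\ge1$ be the target $ARL$. For each pair and each sign, run the Shiryaev–Roberts-type recursion

$$\Gamma\leftarrow(1+\Gamma)e^{\kappa U_t},\qquad U_t=\pm(A^1_t-A^0_t)-c_*\underline\delta,\qquad \kappa=c_{**}\underline\delta/M^2. \tag{5}$$

Each recursion starts at zero and is updated at its scheduled times. The constants $c_*,c_{**}$ are chosen in Appendix B. The alarm time $T$ is the first time that the sum of all these statistics reaches $2pJ\gamma$.

### 4.3. Variable Selection

In free rounds we use the randomized score of Guo et al., evaluated at (4). Fix a nominal background $\boldsymbol\theta_0$, and put $\eta_i^0=\beta_i'\boldsymbol\theta_0$. Draw $X_i^\star$ with natural parameter $\eta_i^0+\hat\delta_i$, and set

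$$\Lambda_i=X_i^\star\hat\delta_i-b(\eta_i^0+\hat\delta_i)+b(\eta_i^0). \tag{6}$$

Let $\mathbb E^\star$ average over this draw. Then $\mathbb E^\star\Lambda_i=I_i(\hat\delta_i)$, where

$$I_i(a)=a\,b'(\eta_i^0+a)-b(\eta_i^0+a)+b(\eta_i^0).$$

This Kullback–Leibler divergence increases with $|a|$ on each side of zero.

**Algorithm 1** (Monitoring with Reference Blocks)

1. Observe $\mathbf X_{Z(n)}$, and update (4) and (5).
2. Raise an alarm if the sum of the statistics in (5) is at least $2pJ\gamma$.
3. If round $n+1$ is scheduled, follow the schedule. Otherwise, select the $m$ largest scores in (6).

The results below also hold for any other nonanticipating use of the free rounds.

### 4.4. Theoretical Properties

In Theorems 1 and 2, Assumptions 1 and 3 hold and all reference blocks are $(R,M)$-regular. For $n\ge L$ and $\alpha\in(0,1)$, put

$$e_n(\alpha)=M\Big(\sqrt{L(\lambda+1/n)\log(J/\alpha)}+e^{-R/\sigma}\Big).$$

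**Theorem 1.** *Suppose that no change occurs. For each $i$, with probability at least $1-\alpha$,*

$$|\hat\delta_i|+\mathbb E^\star|\Lambda_i|\le Ce_n(\alpha).$$

*There is a constant $C_*$ such that $ARL\ge\gamma$ whenever $\underline\delta\ge C_*Me^{-R/\sigma}$.*

With Proposition 1(a), $M$ is a constant and the second term of $e_n$ is doubly exponentially small in $r$. The bound is uniform over all backgrounds allowed by Assumption 1.

**Theorem 2.** *Suppose that a change occurs after time $\tau<n$, and put*

$$\tilde e_n(\alpha)=e_n(\alpha)+M\min\{(1-\lambda)^{n-\tau-L},(\tau+L)/n\}.$$

(a) *For each $i$, with probability at least $1-\alpha$,*

$$|\hat\delta_i-\delta_i|+|\mathbb E^\star\Lambda_i-I_i(\delta_i)|\le C\tilde e_n(\alpha).$$

(b) *If $\mathbf B_a$ has a left inverse $\mathbf B_a^+$, then with probability at least $1-\alpha$,*

$$\|\mathbf B_a^+\hat{\boldsymbol\delta}-\boldsymbol\xi\|_\infty\le C\|\mathbf B_a^+\|_\infty\,\tilde e_n(\alpha/p).$$

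(c) *If $\|\boldsymbol\delta\|_\infty\ge\underline\delta\ge C_*Me^{-R/\sigma}$, then $ADD\le CLM^2\underline\delta^{-2}\log(p\gamma)$ for every $\tau$.*

Part (a) gives a rate for the convergence of the scores. Thresholding at the bound in (b) recovers the active abnormal bases once their coefficients exceed twice that bound in absolute value.

The next theorem shows that a doubly exponential term is unavoidable.

**Theorem 3.** *Consider binomial data with $N$ trials and $p\ge2$, under Assumption 2. Put*

$$\epsilon_m=\exp\{-Cm^2(N+1)^{m/k}\log(p/\alpha)\}.$$

*With probability at least $1-\alpha$ over $\mathbf B_b$, the following holds. For every $\boldsymbol\delta$ with $\|\boldsymbol\delta\|_\infty\le\epsilon_m$, there are two systems satisfying Assumption 1 whose observations have the same law under every adaptive rule with $m$ sensors. One has no change and an i.i.d. Gaussian background. The other has change $\boldsymbol\delta$ at $\tau=0$.*

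Every detector therefore has $ADD$ in the second system equal to its $ARL$ in the first. Every estimator errs by at least $\|\boldsymbol\delta\|_\infty/2$ with probability at least $1/2$ in one of them. Together with Theorems 1 and 2(c) and Proposition 1(b) for $r=m-1$, this gives the smallest detectable change stated in Section 1.

**Corollary 1** (Sensor Budgets). *Let Assumptions 1 and 2 hold, and let $\|\boldsymbol\delta\|_\infty\le\Delta$. Suppose that at most $s$ variables change, with $s$ fixed and $p\ge(2s+2)m$. Take $\lambda=0$ and $\tau=0$, allowing $\boldsymbol\delta=\mathbf 0$, and let $n\to\infty$.*

(a) *For every family in (1), if $m\ge C\log\log n$, then $\hat\delta_i-\delta_i=O_P(\sqrt{p/(mn)})$.*

(b) *For fixed $p$, the error is $O_P(n^{-1/2})$ for Gaussian data with $m=k+1$. It is $O_P(n^{-1/2+o(1)})$ for Poisson data with $m=2k+2$.*

(c) *For binomial data, suppose that $p\le(\log n)^{O(1)}$, fix $\varepsilon\in(0,1)$, and set*

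$$m_n^*=\frac{k\log\log n}{\log(N+1)}.$$

*If $m\ge(1+\varepsilon)m_n^*$, the error is $O_P(n^{-1/2}(\log n)^{O(1)})$. If $m\le(1-\varepsilon)m_n^*$, then with probability tending to one over $\mathbf B_b$, every procedure has worst-case expected sup-norm error at least $\exp\{-(\log n)^{1-\varepsilon+o(1)}\}$.*

**Remark 1.** Assumption 2 cannot simply be deleted. Take $k=N=1$, $\beta_1=1/2$, and $\beta_l=1$ for $l>1$. Then a change of size $\exp\{-Cm\log(m+1)\}$ in the first variable is undetectable; see Appendix C.

**Remark 2.** In Theorem 3, the post-change background law depends on the current sensor layout. Applying the theorem with $m=p$ gives i.i.d. backgrounds that work for all layouts. Thus the order $\log\log n$ remains necessary for an unknown i.i.d. background when $p=O(m)$, but we do not claim the sharp constant there. No such lower bound holds if the background law is known exactly, because that law can then be integrated out.

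## 5. Conclusion

A reference block of $O(\log\log n)$ sensors cancels an unknown background accurately enough for root-$n$ inference on a sparse change. For binomial data this order cannot be reduced, and we have identified the leading constant at which polynomial accuracy becomes possible. For Gaussian and Poisson data, a fixed budget gives consistency. The remaining constants have not been optimized, and numerical performance has not been studied.

## Appendix A. Proof of Proposition 1

A *cell* is a cube $x+[0,h)^k$ with $x\in h\mathbb Z^k$. For a measure $\Phi$, write $\Phi^*(u)=\int e^{u't}\Phi(dt)$.

### A.1. Quadrature for Real Exponentials

**Lemma 1.** *There is $c_0=c_0(k)>0$ such that the following holds for all small $h$. Put $D=c_0/h$ and $W(x)=(D/\pi)^{k/2}e^{-D|x|^2}$. Let $\Phi\neq0$ be a finite measure with compact support. Let $\nu$ be a finite measure that gives mass $h^k$ to every cell within distance 1 of that support. Define*

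$$W_\Phi(x)=\int W(x-t)\mathbb 1\{|x-t|\le2\}\Phi(dt).$$

*Then there is a function $w$ with $|w|\le2W_\Phi$ such that*

$$\Big|\frac1{\Phi^*(u)}\int w(x)e^{u'x}\nu(dx)-e^{|u|^2/(4D)}\Big|\le e^{-D/4}\qquad(|u|\le D/4).$$

*Proof.* Let $\rho$ be a signed measure on $\{|u|\le D/4\}$, and put $\ell(x)=\int e^{u'x}\rho(du)$. We first show that, for $t$ in the support of $\Phi$,

$$\int|\ell(x)|W(x-t)\,dx\le2\int_{|x-t|\le2}|\ell(x)|W(x-t)\,\nu(dx)+e^{-D/4}\int e^{u't}|\rho|(du). \tag{7}$$

After translating and rescaling, we may take $t=0$ and $\rho$ of total variation one. Put $g=\ell W$. We may assume $\|g\|_1\ge e^{-D/4}$, since otherwise (7) is immediate.

The function $g$ extends to an entire function with

$$|g(x+\mathrm iy)|\le W(x)e^{D|x|/4+D|y|^2}.$$

Since $|x|/4\le|x|^2/2+1/32$, for $|y|=1$ and large $D$ we get

$$\|g(\cdot+\mathrm iy)\|_1\le2^{k/2}e^{33D/32}\le e^{2D}\|g\|_1.$$

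The three-lines theorem for $L^1$-valued functions now gives $\|g(\cdot+\mathrm iy)\|_1\le e^{2D|y|}\|g\|_1$ for $|y|\le1$. Cauchy's formula on polydiscs of radius $1/D$ yields

$$\|\partial^{a}g\|_1\le a!\,D^{|a|}e^{2\sqrt k}\|g\|_1$$

for every multi-index $a$ of order $|a|$. Summing the Taylor series and choosing $c_0$ small gives

$$\int\sup_{\|z\|_\infty\le h}|g(x+z)-g(x)|\,dx\le e^{2\sqrt k}\{(1-c_0)^{-k}-1\}\|g\|_1\le\|g\|_1/4.$$

Also, $\int_{|x|>1}|g|\le2^ke^{-D/2}\le\|g\|_1/4$.

On each cell $Q$ meeting the unit ball, $h^k\inf_Q|g|\le\int_Q|g|\,d\nu$. Summing over these cells and using the last two bounds gives

$$\|g\|_1\le\int_{|x|\le2}|g|\,d\nu+\|g\|_1/2.$$

This proves (7). Integrating (7) against $\Phi$ gives

$$\int\Phi^*(u)e^{|u|^2/(4D)}\rho(du)\le2\int|\ell|W_\Phi\,d\nu+e^{-D/4}\int\Phi^*\,d|\rho|. \tag{8}$$

The functions $u\mapsto\int we^{u'x}d\nu$ with $|w|\le2W_\Phi$ form a compact convex set of continuous functions on the ball. Its support function at $\rho$ is $2\int|\ell|W_\Phi\,d\nu$. By (8) and the Hahn–Banach theorem, its distance from $\Phi^*(u)e^{|u|^2/(4D)}$ in the norm $\sup_u|\cdot|/\Phi^*(u)$ is at most $e^{-D/4}$. ∎

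### A.2. From Quadrature to Regularity

Let $\mu$ be the law of $S$ at $u=0$. Its law at $u$ is $\mu_u(dx)=e^{u'x-K(u)}\mu(dx)$, where $K(u)=\sum_l\{b(\beta_l'u)-b(0)\}$.

Suppose that $\nu\ll\mu$ gives mass $h^k$ to every cell within distance 2 of the support of $\Phi$, and no mass elsewhere. For $|v|\le1$, apply Lemma 1 to the translate $\Phi_v$ of $\Phi$ by $v$, obtaining $w_v$. Set

$$\psi_v=c_\Phi w_v\frac{d\nu}{d\mu},\qquad c_\Phi=2\max_{|u|\le R_0}\frac{e^{K(u)}}{\Phi^*(u)}.$$

For $|u|\le R:=c_0/(4h)$, we have

$$e^{-v'u}\mathbb E_u\psi_v(S)=c_\Phi e^{-K(u)}\Phi^*(u)\{e^{|u|^2/(4D)}+\mathrm{err}_v(u)\},\qquad|\mathrm{err}_v(u)|\le e^{-R}.$$

For small $h$, this implies (2), with any

$$M\ge2c_\Phi\sup_{|v|\le1}\Big\|W_{\Phi_v}\frac{d\nu}{d\mu}\Big\|_\infty. \tag{9}$$

One special case will be used twice. Suppose that every cell within distance 2 of a point $z_0$ contains an atom of $\mu$ of mass at least $a_0$. Take $\Phi$ to be the unit mass at $z_0$, and let $\nu$ put mass $h^k$ on one such atom per cell. Since $h^k\sup W\le1$ and $K(u)\le Cr$ for $|u|\le R_0$, the block is regular with

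$$R=\frac{c_0}{4h},\qquad M=a_0^{-1}e^{C(r+|z_0|)}. \tag{10}$$

### A.3. A Low-Frequency Estimate

We have $\mathbb E\beta_l\beta_l'\succeq\operatorname{Cov}(\zeta_1)\succ0$. By Hoeffding's inequality, $\sum_l\beta_l\beta_l'\succeq cr\mathbf I$ except with probability $Ce^{-cr}$. Parts (a) and (b) use this event.

Let $S=\sum_l y_l\beta_l$, where the $y_l$ are independent, with variances bounded below and third absolute central moments bounded above. For $F\in L^1\cap L^2$, Fourier inversion gives, in $L^2$,

$$\Psi_F(x):=h^{-k}\,\mathbb EF\Big(\frac{S-x}h\Big)=(2\pi)^{-k}\int\hat F(h\omega)e^{-\mathrm i\omega'x}\,\mathbb Ee^{\mathrm i\omega'S}\,d\omega.$$

The identity is pointwise for Schwartz functions $F$. Split the integral as $\Psi_F^{\rm lo}+\Psi_F^{\rm hi}$ at $|\omega|=\omega_0$, a small constant.

For $|\omega|\le\omega_0$, the centered characteristic function is

$$\exp\{-\omega'\operatorname{Cov}(S)\omega/2+O(r|\omega|^3)\},$$

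and its modulus is at most $e^{-cr|\omega|^2}$. Rescaling $\omega$ by $\sqrt r$ therefore gives, uniformly in $x$ and $h\le1$,

$$\Psi_F^{\rm lo}(x)=\mathfrak n(x)\int F+o(r^{-k/2}). \tag{11}$$

Here $\mathfrak n$ is the normal density with the mean and covariance of $S$. It is of order $r^{-k/2}$ within distance $3\sqrt r$ of the mean.

Let $\varphi$ be the characteristic function of $\zeta_1$. Because $\zeta_1$ has a density, $\varphi$ vanishes at infinity, and $|\varphi|$ is bounded away from one outside each neighborhood of zero.

### A.4. Part (a)

For $|\eta|\le R_0$, the density in (1) is bounded below on $[0,2)$. Symmetrization gives

$$|\mathbb E_\eta e^{\mathrm itX}|\le1-c\iint_{[0,2)^2}\{1-\cos t(x-y)\}\,dx\,dy,$$

where the integrals use the dominating measure. Put $t=\omega'\beta_l$ and average over $\beta_l$. The averaged cosine is at most $|\varphi((x-y)\omega)|$, which is at most $1-c$ when $|x-y|\ge1$ and $|\omega|\ge\omega_0$. Independence of the rows gives, for some $c_1>0$,

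$$\mathbb E_\beta\sup_{|u|\le R_0}|\mathbb E_ue^{\mathrm i\omega'S}|\le e^{-4c_1r}\qquad(|\omega|\ge\omega_0). \tag{12}$$

Choose Schwartz functions $F_-\le\mathbb 1_{[0,1)^k}\le F_+$ with positive integrals and compactly supported Fourier transforms. To construct them, take a real band-limited Schwartz function $G$ with $G(0)\neq0$. Then rescale and translate $(a^2-|x|^2)G(x)^2$, with $a$ large, and $G(x)^2$.

Take $h=e^{-c_1r/k}$. The high-frequency integrals run over a region of volume at most $Ce^{c_1r}$. By (12) and Markov's inequality, they are at most $e^{-c_1r}$ for all $x$ and all $|u|\le R_0$, except with probability $Ce^{-2c_1r}$. With (11), this gives

$$c\,r^{-k/2}h^k\le\mu_u(Q)\le C\,r^{-k/2}h^k \tag{13}$$

for every $|u|\le R_0$ and every cell $Q$ within distance $2\sqrt r$ of $\nabla K(u)=\mathbb E_uS$.

Let $\Phi$ be the restriction of $\mu$ to

$$\mathcal S=\{x:|x-\nabla K(u)|\le\sqrt r\text{ for some }|u|\le R_0\}.$$

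Summing (13) gives $e^{-K(u)}\Phi^*(u)=\mu_u(\mathcal S)\ge c$ for $|u|\le R_0$. Hence $c_\Phi\le C$.

On each cell $Q$ within distance 2 of the support of $\Phi$, put $d\nu/d\mu=h^k/\mu(Q)$. If $Q'$ is within distance 3 of $Q$, then (13) applies to both cells with the same $u$. The factor $e^{u'x}$ varies by a bounded ratio over them, so $\mu(Q')\le C\mu(Q)$. For $x\in Q$, it follows that

$$W_{\Phi_v}(x)\le C\mu(Q)\sum_{Q'}\sup_{t\in Q'}W(x-v-t)\le C\mu(Q)h^{-k}.$$

The last step holds because $h$ is smaller than the width $D^{-1/2}$ of $W$. Thus (9) holds with $M=C$, while $R=c_0/(4h)\ge e^{cr}$. ∎

### A.5. Part (b)

Take $h=(N+1)^{-(1-\varepsilon/2)r/k}$. Reserve $j$ rows, where $j$ is a constant chosen below. Apply Section A.3 to the other $r-j$ rows, with $y_l$ uniform on $\{0,\dots,N\}$ and $F=\mathbb 1_{[0,1)^k}$. Let $z_0$ be the mean of the resulting sum.

Expanding the squared characteristic function of $y_l$ gives

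$$\mathbb E_\beta|\mathbb Ee^{\mathrm iy_l\omega'\beta_l}|^2\le\frac{1+N\max_{1\le a\le N}|\varphi(a\omega)|}{N+1}.$$

The right side is at most $1-c$ for $|\omega|\ge\omega_0$. Outside a fixed ball, it is at most $(N+1)^{-1+\varepsilon/4}$. Since $\int|\hat F(h\omega)|^2d\omega=Ch^{-k}$, Plancherel's identity gives

$$\mathbb E_\beta\|\Psi_F^{\rm hi}\|_2^2\le C(1-c)^{r-j}+Ch^{-k}(N+1)^{-(1-\varepsilon/4)(r-j)}\le e^{-3c_2r}$$

for large $r$. Here $c_2>0$ does not depend on $j$.

Let $\mathcal E=\{x:|x-z_0|\le4,\ \Psi_F(x)=0\}$. By (11), $|\Psi_F^{\rm hi}|\ge cr^{-k/2}$ almost everywhere on $\mathcal E$. By Markov's inequality, $\mathcal E$ has volume at most $e^{-c_2r}$, except with exponentially small probability.

Now condition on the unreserved rows. Suppose that a cell $x+[0,h)^k$ within distance 2 of $z_0$ contains no possible value of the full block statistic. Then $x-\beta_l\in\mathcal E$ for every reserved row $l$. This has probability at most $(Ce^{-c_2r})^j$.

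There are at most $Ch^{-k}$ such cells. For a large constant $j$, all are therefore occupied, except with exponentially small probability. Every atom of $\mu$ has mass at least $2^{-Nr}$, and $|z_0|\le Nr$. The claim follows from (10). ∎

### A.6. Parts (c) and (d)

We use a classical consequence of the Khintchine–Groshev theorem and inhomogeneous transference (Cassels 1957, Chapter V). For almost every real $k\times l$ matrix $\mathbf A$, every $a<l/k$, and all large $H$, each $x\in\mathbb R^k$ satisfies

$$|y_1+\mathbf Ay_2-x|\le H^{-a}$$

for some $y_1\in\mathbb Z^k$ and $y_2\in\mathbb Z^l$ with $|y_2|\le H$.

For (c), use the first $k$ rows as a basis. The coordinates of the other $l=k+1$ rows form a matrix with an absolutely continuous law. Fix $1<a<a'<(k+1)/k$, and put $h=c_0/(4R)$ and $H=\lceil h^{-1/a}\rceil$.

The stated result, applied with exponent $a'$, shows that every cube of side $h$ within distance 2 of the origin contains an integer combination of the rows with coefficients of size at most $H_1=O(H)$. The constants here may depend on the rows. Take $H_1$ to be an integer and $z_0=H_1\sum_l\beta_l$.

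Every cell within distance 2 of $z_0$ then contains a combination with coefficients in $\{0,\dots,2H_1\}$. Its Poisson probability is at least $e^{-O(H\log H)}$. By (10), $\log M=O(R^{1/a}\log R)=o(R)$.

For (d), $\mu$ almost surely has a positive Gaussian density $\mu(x)$. Take $\psi_v(x)=C_1\mathbb 1\{|x-v|\le1\}/\mu(x)$. Then $\mathbb E_u\psi_v=e^{v'u}\mathbb E_u\psi_0$ exactly, and a large $C_1$ gives (2). ∎

## Appendix B. Proofs of Theorems 1 and 2

### B.1. Conditional Means

Fix $i$ and an unaffected block $j$ with $i\notin Y_j$. Consider a scheduled post-change time. When there is no change, consider any scheduled time and set $\delta_i=0$.

Given the background $u$, the variable $X_{it}$ is independent of $S_{jt}$. For $|u|\le R$, equations (2) and (3) give

$$|\mathbb E_u[A_t^1-e^{\delta_i}A_t^0]|\le3e^{-R}\,\mathbb E_uA_t^1,\qquad \mathbb E_uA_t^1\ge c\,\mathbb 1\{|u|\le R_0\}.$$

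Both statistics are bounded by $CM$, and $\mathbb P(|\boldsymbol\theta_t|>R\mid\mathcal F_{t-1})\le2e^{-R/\sigma}$. Averaging over the background yields

$$\big|\mathbb E[A_t^1-e^{\delta_i}A_t^0\mid\mathcal F_{t-1}]\big|\le CMe^{-R/\sigma},\qquad\mathbb E[A_t^1\mid\mathcal F_{t-1}]\ge c-CMe^{-R/\sigma}. \tag{14}$$

### B.2. Estimates and Scores

The pair has $n_1\ge n/(2L)$ scheduled times up to $n$. Put $\varrho=(1-\lambda)^L$. The normalized weights $\pi_t$ are deterministic and satisfy

$$\sum_t\pi_t^2\le\max_t\pi_t=\Big(\sum_{l=0}^{n_1-1}\varrho^l\Big)^{-1}\le1-\varrho+\frac1{n_1}\le2L(\lambda+1/n).$$

The weights are geometric and nondecreasing in time. Hence the total pre-change weight is at most

$$\min\{(1-\lambda)^{n-\tau-L},\,2(\tau+L)/n\}.$$

Write $e=\tilde e_n(\alpha)$, or $e=e_n(\alpha)$ when there is no change. Apply Azuma's inequality to both averages for every $j$. Together with (14), it shows that with probability at least $1-\alpha$, all unaffected blocks satisfy

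$$|\bar A^1-e^{\delta_i}\bar A^0|\le Ce,\qquad\bar A^1\ge c-Ce.$$

If $e$ is below a small constant, then $\bar A^0\ge c$. The minimizing property in (4) gives $|e^{\hat\delta_{ij}}-e^{\delta_i}|\bar A^0\le2Ce$, so $|\hat\delta_{ij}-\delta_i|\le Ce$. For larger $e$, the same bound follows from $|\hat\delta_{ij}-\delta_i|\le2\Delta$.

By Assumption 3, unaffected blocks form a strict majority of those not containing $i$. The median therefore satisfies the same bound.

On $[-\Delta,\Delta]$, the function $I_i$ is $C$-Lipschitz, and $\mathbb E^\star|\Lambda_i|\le C|\hat\delta_i|$. This proves the estimate in Theorem 1 and Theorem 2(a). A union bound over $i$ gives Theorem 2(b).

### B.3. False Alarms and Delay

Suppose that $|\delta_i|\ge\underline\delta$ and that block $j$ is unaffected. We have

$$A_t^1-A_t^0=(1-e^{-\delta_i})A_t^1+e^{-\delta_i}(A_t^1-e^{\delta_i}A_t^0).$$

Choose $c_*$ small and then $C_*$ large. By (14), the increment $U_t$ with the sign of $\delta_i$ has post-change conditional mean at least $c_*\underline\delta$. Without a change, every increment has conditional mean at most $-c_*\underline\delta/2$.

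Since $|U_t|\le CM$, Hoeffding's lemma gives $\mathbb E[e^{\kappa U_t}\mid\mathcal F_{t-1}]\le1$ without a change, provided $c_{**}$ is small. The sum of the statistics in (5), minus $2pJt$, is then a supermartingale. Optional stopping and Fatou's lemma give $ARL\ge\gamma$.

After a change, the statistic for the above pair and sign satisfies $\log\Gamma\ge\kappa\sum U_t$, where the sum runs over its post-change visits. Optional stopping bounds the expected number of visits until the alarm by

$$\frac{\kappa^{-1}\log(2pJ\gamma)+CM}{c_*\underline\delta}.$$

This holds conditionally on any history up to $\tau$. Visits occur every $L$ rounds, which proves Theorem 2(c). ∎

## Appendix C. Proofs of Theorem 3, Remark 1, and Corollary 1

For a polynomial $F$, let $\|F\|$ be the sum of the absolute values of its coefficients. If $F$ has degree at most $d$, its Chebyshev expansion gives $\|F\|\le C^d\sup_{[-1,1]^k}|F|$.

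We also use the Remez inequality of Brudnyi and Ganzburg (1973). For a convex body $V\subset\mathbb R^k$ and a measurable subset $E$ of positive volume,

$$\sup_V|F|\le\Big(\frac{4k\operatorname{vol}V}{\operatorname{vol}E}\Big)^d\sup_E|F|.$$

Taking $V=[-Nm,Nm]^k$ and $\|F\|=1$, we obtain

$$\operatorname{vol}\{z\in V:|F(z)|\le a^d\}\le Cm^ka\qquad(a>0). \tag{15}$$

### C.1. Polynomials That Isolate One Outcome

Fix a layout $Z$. For $x\in\{0,\dots,N\}^Z$, put $z_x=\sum_{i\in Z}x_i\beta_i$. Let $d=k\lceil(N+1)^{m/k}\rceil$.

The polynomials of degree at most $d$ form a space of dimension greater than $(N+1)^{m-1}$. For each $i\in Z$, we can therefore choose $F_i$ in this space, with $\|F_i\|=1$, that vanishes at every point $\sum_{l\in Z\setminus\{i\}}x_l\beta_l$. Choose it measurably as a function of the rows other than $\beta_i$. Define

$$P_x(z)=\prod_{i\in Z}\ \prod_{j\in\{0,\dots,N\}\setminus\{x_i\}}F_i(z-j\beta_i).$$

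If $y\neq x$, choose $i$ with $y_i\ne x_i$. The factor with $j=y_i$ vanishes at $z_y$, so $P_x(z_y)=0$. The degree of $P_x$ is at most $d_1=Nmd$, and $\|P_x\|\le(N+1)^{d_1}$.

At $z_x$, each factor evaluates $F_i$ at

$$\sum_{l\neq i}x_l\beta_l+(x_i-j)\beta_i\in V.$$

Given the other rows, $F_i$ is fixed and this point has density at most $C$. By (15), the factor has absolute value at most $a^d$ with probability at most $Cm^ka$.

There are at most $p^mm(N+1)^{m+1}$ choices of $(Z,x,i,j)$. Take $a=(\alpha/p)^{Cm}$. With probability at least $1-\alpha$, simultaneously for all $Z$ and $x$,

$$|P_x(z_x)|\ge\exp\{-Cm^2d\log(p/\alpha)\}. \tag{16}$$

### C.2. Biorthogonal Functions

Let $\phi(u)=\prod_{l=1}^k(1-u_l^2)^{d_1}$ on $[-1,1]^k$, and let it be zero elsewhere. On this cube, define

$$\chi_x=\frac{P_x(-\partial)\phi}{P_x(z_x)\int e^{u'z_x}\phi(u)\,du},$$

and extend it by zero. Integration by parts produces no boundary terms, so

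$$\int e^{u'z_y}\chi_x(u)\,du=\mathbb 1\{x=y\}. \tag{17}$$

Derivatives of $\phi$ of order at most $d_1$ are bounded by $(2d_1)^{d_1}2^{kd_1}$. By symmetry, $\int e^{u'z}\phi\ge\int\phi\ge2^{-kd_1}$. With (16), this gives

$$\|\chi_x\|_\infty\le\frac{(2d_1)^{d_1}4^{kd_1}\|P_x\|}{|P_x(z_x)|}\le\exp\{Cm^2d\log(p/\alpha)\}. \tag{18}$$

### C.3. Two Indistinguishable Systems

Here $b(\eta)=N\log(1+e^\eta)$. Let $g_0$ be a centered Gaussian density with $\int e^{|u|/\sigma}g_0\le3/2$. Put

$$G_0(u)=g_0(u)\exp\Big\{-\sum_{i\in Z}b(\beta_i'u)\Big\},\qquad q_x=\prod_{i\in Z}\binom N{x_i}\ge1.$$

On the cube, $G_0\ge e^{-Cm}$. Without a change and with background density $g_0$, outcome $x$ has probability $\pi_x=q_x\int e^{u'z_x}G_0(u)\,du$. Define

$$G_1=\sum_x\big(e^{-\boldsymbol\delta_Z'x}-1\big)\frac{\pi_x}{q_x}\chi_x.$$

If $\|\boldsymbol\delta\|_\infty\le\epsilon_m$, then $|G_1|\le2Nm\epsilon_m\max_x\|\chi_x\|_\infty$ on the cube, and $G_1=0$ elsewhere. By (18), a sufficiently large constant in $\epsilon_m$ ensures $|G_1|\le G_0/8$. Hence

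$$g_{\boldsymbol\delta,Z}(u)=\{G_0(u)+G_1(u)\}\exp\Big\{\sum_{i\in Z}b(\beta_i'u+\delta_i)\Big\}$$

is nonnegative. By (17), mixing the shifted model against it assigns outcome $x$ the mass

$$q_xe^{\boldsymbol\delta_Z'x}\int e^{u'z_x}(G_0+G_1)\,du=\pi_x.$$

Summing over $x$ shows that $g_{\boldsymbol\delta,Z}$ integrates to one. Because $b$ is $N$-Lipschitz,

$$g_{\boldsymbol\delta,Z}\le\tfrac98e^{Nm\epsilon_m}g_0\le\tfrac43g_0.$$

Thus this density satisfies Assumption 1.

In the changed system, draw $\boldsymbol\theta_t$ from $g_{\boldsymbol\delta,Z(t)}$. Given the observed history and the layout, the next observation has the same law in both systems. Induction on $t$ proves Theorem 3. ∎

For Remark 1, only layouts containing variable 1 matter. The statistic $z_x$ then takes the $2m$ values $0,\frac12,\dots,m-\frac12$, and it determines $x_1$. We therefore need only one function $\chi$ for each value $z$. Use $P(t)=\prod_{z'\neq z}(t-z')$, which has degree below $2m$, satisfies $\|P\|\le(m+1)^{2m}$, and has $|P(z)|\ge2^{-2m}$. The first bound in (18) becomes $\exp\{Cm\log(m+1)\}$. Section C.3 then applies with the sum defining $G_1$ taken over distinct values of $z_x$. ∎

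### C.4. Proof of Corollary 1

Take $J=2s+2$ and $L=2J\lceil p/(m-r)\rceil$. Since $\tau=0$, there is no pre-change weight, and Section B.2 gives the error bound $Ce_n(\alpha)$. Since $J$ is fixed, Proposition 1 applies to all blocks with probability tending to one.

For (a), take $r$ to be a large constant multiple of $\log\log n$, with $r\le m/2$. Proposition 1(a) gives $M=C$ and $e^{-R/\sigma}\le1/n$, while $L=O(p/m)$. If $n<L$, the claim follows from boundedness of the estimate.

For (b), use Proposition 1(c) and (d) with $R=\sigma\log n$.

For the upper bound in (c), take $r=\lceil(1+\varepsilon/2)m_n^*\rceil$, and apply Proposition 1(b) with $\varepsilon/8$. Then $R\ge(\log n)^{1+\varepsilon/4}$, while $M$ and $L$ are bounded by powers of $\log n$.

For the lower bound, apply Theorem 3 with $\alpha=1/\log n$ to an admissible change scaled to size $\epsilon_m$. Since $(N+1)^{m/k}\le(\log n)^{1-\varepsilon}$, we have $\epsilon_m\ge\exp\{-(\log n)^{1-\varepsilon+o(1)}\}$. ∎
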